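# The Sharp Population Size for Implicit Parallelism in Genetic Algorithms

Claude

*Autonomous unpublished manuscript*

ABSTRACT

How large must a population be if a genetic algorithm is to sample all schemata accurately? Gao showed that a size linear in the encoding length $l$ is enough. We strengthen his sampling error theorem and determine the size that is actually needed. For schemata of order at most $m$, mutation probability $p$, small accuracy parameter $\epsilon$ and confidence parameter $\delta\le 1/4$, it is
$$\Theta\Big(\epsilon^{-2}\big(d\ln(el/d)+\ln(1/\delta)\big)\Big),\qquad d=\min\{m,2/p\},$$
with absolute constants. When $d/l\to0$ and $\epsilon\to0$, we also find the exact leading constant. For the class of all schemata, with $lp\to\infty$ and fixed $\delta$, we obtain the exact threshold at every accuracy $\epsilon\le1/10$, and it is the same for every fitness function. For small $p$ and $\epsilon$ this threshold is asymptotic to $\kappa\ln(lp)/(p\epsilon^2)$, where $\kappa\approx0.5207$. In particular, a linear population is needed only when $p=O(1/l)$.

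Keywords: Genetic algorithms, Population size, Sampling error, Implicit parallelism, Mutation, Sharp threshold

## I. Introduction

A genetic algorithm (GA) evaluates few individuals, but each of them belongs to many schemata. Holland [1] called the resulting economy implicit parallelism. His estimate of the number of schemata processed depends on how the population size $N$ is related to the encoding length $l$, as Bertoni and Dorigo [2] made precise. The population-sizing equations of [3], [4] address a related question for a given class of competing schemata.

Gao [5] treated both questions as problems of uniform sampling error. His main theorem concerns an arbitrary class $\mathbf C$ of subsets of the individual space. If $N\ge 2\epsilon^{-2}(\ln|\mathbf C|+\ln(2/\delta))$, then with probability $1-\delta$ every member of $\mathbf C$ has an offspring frequency within $\epsilon$ of its sampling probability. For the class of all schemata, the condition becomes
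$$N\ge\frac{2}{\epsilon^2}\Big(l\ln3+\ln\frac2\delta\Big).\tag{1}$$

General theory gives the same order. Schemata are Boolean monomials, whose VC dimension is $l$ for $l\ge2$ [6], so the optimal distribution-free sample size is of order $\epsilon^{-2}(l+\ln(1/\delta))$ [7]. These results and their refinements leave three difficulties.

(i) They do not use mutation. The refined bound of Riondato and Upfal [8] depends on the support of the distribution, which under mutation is the whole space. The distribution-dependent bounds of [9], [10] concern single coordinates, that is, schemata of order one.

(ii) One can use mutation by discarding long schemata, as Verbeurgt [11] discards long terms in learning theory. Followed by a union bound, this gives $O(p^{-1}\epsilon^{-2}\ln(1/\epsilon)\ln l)$ for mutation probability $p$ and fixed $\delta$. We shall see that this is not the right order.

(iii) The bounds of [5] are sufficient conditions. Distribution-free converses do not show that they are necessary, because a GA can only sample from distributions obtained from $N$ parents by selection, crossover and mutation.

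In this paper we first replace $|\mathbf C|$ in Gao's theorem by the expected number of members of $\mathbf C$ that contain several independent offspring (Theorem 3.1). For all schemata, the same estimate shows that (1) can be replaced by
$$N\ge\frac1{\epsilon^2}\Big(\frac1p\ln\frac{elp}{2}+\frac12\ln\frac2\delta+1\Big)\qquad\text{when } p\ge 2/l.$$
For every $p$, including $p=0$, it lowers the coefficient of $l$ in (1) from $2\ln3$ to $\frac12\ln2$.

We then prove two converses. Theorem 3.2 shows that our bound has the right order in all five parameters $l,m,p,\epsilon,\delta$. Theorem 3.3 identifies the threshold up to a factor $1+o(1)$ in the regimes listed in the abstract. Implicit parallelism therefore takes the following form.

> *At a given accuracy and confidence, all $3^l$ schemata are sampled correctly by a population of order $\min\{l,\ p^{-1}\ln(e+lp)\}$, and in general by no population of smaller order.*

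The closest result to our sharp converse that we know is due to Lovig and Zadik [12], who found the limiting value of random MAX $k$-set cover by a truncated second moment method. In our language, they treat the downward deviation of schemata of probability $1/2$ under a product distribution. Their order is a small power of $l$, and their deviation is a constant. We need upward deviations, all orders $o(l)$, vanishing $\epsilon$ and $\delta$, and distributions that are not products.

Our proof bounds the relative entropy between a planted model and the true model. That approach is familiar from all-or-nothing transitions in group testing [13], [14]. We also use Han's inequality and Marton's transportation argument (see [15]), and Frieze's idea of completing a weak estimate by concentration [16]. The sufficient conditions rest on an inequality of Hoeffding [17].

Section II describes the model and the criterion. Section III contains the results and their proofs, and Section IV lists what remains open. Standard inequalities are collected in Appendix A.

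## II. The Algorithm, the Sampling Error and the Effective Population Size

We use the canonical genetic algorithm of [5]. The individual space is $S=\{0,1\}^l$, and $f:S\to(0,\infty)$ is the fitness function. Given a population $\vec X\in S^N$, each of $N$ offspring is produced independently by three operators.

(a) *Selection* draws two parents independently from $\vec X$, with probabilities proportional to fitness.

(b) *Crossover* draws a set $M$ of positions, independently of the parents. The child takes its genes in $M$ from the first parent and its other genes from the second.

(c) *Mutation* flips each gene independently with probability $p\in[0,1/2]$.

**Remark 2.1:** The law of $M$ is arbitrary. Thus one-point, multi-point and uniform crossover are included, with any crossover probability. Our sufficient conditions use only that the offspring are independent and identically distributed and that (c) is applied last.

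All probabilities are conditional on $\vec X$. We write $\mu$ for the common law of the offspring $Y_1,\dots,Y_N$, called the sampling distribution, and $\hat\mu$ for their empirical distribution. A schema $\mathcal L$ of order $o(\mathcal L)=r$ is a subset of $S$ obtained by fixing $r$ genes. For $1\le m\le l$, put
$$\Delta_m=\max_{1\le o(\mathcal L)\le m}|\hat\mu(\mathcal L)-\mu(\mathcal L)|.$$

**Definition 2.1** Let $0<\epsilon,\delta<1$. A population size $N$ is *effective for $f$* if $P\{\Delta_m\ge\epsilon\}<\delta$ for every $\vec X\in S^N$. It is *universally effective* if it is effective for every $f$.

This is the weak $(\epsilon,\delta,m)$-effectiveness of [5]. The order of the effective population size will be described by
$$d=\min\{m,2/p\},\qquad H=d\ln(el/d),$$
where $d=m$ if $p=0$. Note that $1\le d\le H\le l$.

For the exact threshold we need the binary relative entropy
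$$\mathrm{kl}(q+t,q)=(q+t)\ln\frac{q+t}{q}+(1-q-t)\ln\frac{1-q-t}{1-q}=\int_0^t\frac{(t-s)\,ds}{(q+s)(1-q-s)}.\tag{2}$$
Write $D(q)=\mathrm{kl}(q+\epsilon,q)$, with $D(q)=\infty$ when $q+\epsilon>1$.

**Definition 2.2** Let $q_r=(1-p)^r$ and $I_r=\inf_{0<q\le q_r}D(q)$. The *critical population size* is
$$\Psi=\max_{1\le r\le m}\frac{\ln\binom lr+\ln(1/\delta)}{I_r}.\tag{3}$$

We shall often use $4^{-pr}\le q_r\le e^{-pr}$ and the following facts.

**Lemma 2.1** Let $0<q<1$.

(a) $D(q)\ge\epsilon^2\max\{2,\ln(1/q)\}$.

(b) $D(1-q)\ge D(q)$ if $q\le1/2$.

(c) $\mathrm{kl}(q+t,q)\le t^2/(q(1-q))$ if $0\le t\le1-q$.

(d) On $(0,\frac12-\epsilon]$, the function $D$ is decreasing and $D(q)\le\epsilon^2/(2q(1-q))$.

**Proof.** Parts (b) and (d) follow from the integral in (2), and (c) follows from $\ln u\le u-1$. By Lemma A.1, part (a) reduces to $\frac1{1-2q}\ln\frac{1-q}q\ge\ln\frac1q$ for $q<1/2$. This says that $2q\ln(1/q)+\ln(1-q)\ge0$. The left side is concave and vanishes at $0$ and $1/2$. Q.E.D.

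## III. Sharp Bounds on the Population Size and the Extent of Implicit Parallelism

We begin with a general class of subsets.

**Theorem 3.1** Let $\mathbf C$ be a class of subsets of $S$, let $n\ge0$, and suppose that $W\ge1$ satisfies $W\ge\sum_{\mathcal C\in\mathbf C}\mu(\mathcal C)^n$. If
$$N>\frac1{2\epsilon^2}\Big(2n+\ln W+\ln\frac2\delta\Big),$$
then $P\{\max_{\mathcal C\in\mathbf C}|\hat\mu(\mathcal C)-\mu(\mathcal C)|\ge\epsilon\}<\delta$.

**Proof.** Sets of probability $0$ or $1$ have no sampling error. Let $q=\mu(\mathcal C)\in(0,1)$ and $q'=\min\{q,1-q\}$. By Lemmas A.1 and 2.1(b), the error on $\mathcal C$ reaches $\epsilon$ with probability at most $2e^{-ND(q')}$. Lemma 2.1(a) gives $e^{-D(q')/\epsilon^2}\le q$. Hence, whenever $N\epsilon^2>n$,
$$P\{|\hat\mu(\mathcal C)-q|\ge\epsilon\}\le2q^n\exp\big[-(N-n\epsilon^{-2})D(q')\big].\tag{4}$$
Since $D(q')\ge2\epsilon^2$, the sum of these bounds is at most $2We^{-2(N\epsilon^2-n)}<\delta$. Q.E.D.

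The case $n=0$ is Gao's theorem with a smaller constant. If $\mathbf C$ consists of the cells of $K$ partitions of $S$, we may take $n=1$ and $W=K$, however many cells there are. For schemata, mutation gives a further gain.

**Corollary 3.1** A population size $N$ is universally effective if
$$N\ge\frac1{2\epsilon^2}\Big(\min\{H,\ l\ln2\}+\ln\frac2\delta+2\Big),\tag{5}$$
and also if
$$N\ge\Psi+\frac{2+\ln d}{\epsilon^2}.\tag{6}$$

**Proof.** Whatever the child is before mutation, it lands in a given schema of order $r$ with probability at most $q_r$. The probabilities of the schemata with a given set of defining positions sum to one. So (4) with $n=1$ yields
$$P\{\Delta_m\ge\epsilon\}\le2\sum_{r=1}^m\binom lr\exp\big[-(N-\epsilon^{-2})I_r\big].\tag{7}$$
By Lemma 2.1(a), for $r\le m$,
$$I_r\ge\epsilon^2\max\{2,rp\}\ge2\epsilon^2\max\{1,r/d\}.\tag{8}$$

Put $x=N\epsilon^2-1$. The right side of (7) is less than $2\cdot2^le^{-2x}$. If $2x\ge H$, then $e^{-2x/d}\le d/l$, and therefore
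$$e^{-2x\max\{1,r/d\}}\le e^{-2x}(d/l)^{r-d}$$
both for $r\le d$ and for $r>d$. In that case the right side of (7) is also less than
$$2e^{-2x}(l/d)^d(1+d/l)^l\le2e^{H-2x}.$$
These two estimates prove that (5) suffices.

Now assume (6), and put $y=1+\ln d$. By (3) and (8),
$$(N-\epsilon^{-2})I_r\ge\ln\binom lr+\ln\frac1\delta+y\Big(1+\frac rd\Big).$$
The right side of (7) is then at most $2\delta e^{-y}\sum_{r\ge1}e^{-yr/d}\le2\delta e^{-y}d/y<\delta$. Q.E.D.

For example, take $m=l=10^4$, $p=0.01$, $\epsilon=0.1$ and $\delta=0.05$. Then (1) asks for about $2.2\times10^6$ individuals, and (5) for fewer than $5\times10^4$. To control $T$ consecutive generations, replace $\delta$ by $\delta/T$.

We next show that these bounds cannot be improved. We do not assume that effectiveness is monotone in $N$, and we rule out every smaller size $N\ge2$. (A single individual with $p=0$ has no sampling error.) Three lemmas are needed. The first accounts for the term $\ln(1/\delta)$.

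**Lemma 3.1** Let $f$ be constant, $\epsilon\le1/14$ and $\delta\le1/4$. No $N$ with $2\le N\le\ln(1/\delta)/(400\epsilon^2)$ is effective for $f$.

**Proof.** Take $\lfloor N/2\rfloor$ all-zero parents and let the other parents be all-one. The schema $\mathcal L=\{x:x_1=0\}$ has probability $q\in[1/3,1/2]$, so $v=q(1-q)\ge2/9$. The variable $\xi=N(\hat\mu(\mathcal L)-q)$ satisfies
$$E\xi^2=Nv,\qquad E\xi^4=3N^2v^2+Nv(1-6v)\le3(Nv)^2.$$
If $N\epsilon^2\le1/36$, the Paley–Zygmund inequality gives
$$P\{|\xi|\ge N\epsilon\}\ge P\{\xi^2\ge Nv/8\}\ge\tfrac13\big(\tfrac78\big)^2>\tfrac14.$$

If $N\epsilon^2>1/36$, compare with $N$ trials of success probability $q+7\epsilon$. By Chebyshev's inequality, their frequency is at least $q+\epsilon$ with probability at least $3/4$. Lemmas A.3 and 2.1(c) now give
$$-\ln P\{\xi\ge N\epsilon\}\le\tfrac43\big(49N\epsilon^2/v+\ln2\big)\le400N\epsilon^2\le\ln(1/\delta).$$
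Q.E.D.

For a set $A$ of positions, let $Z_A$ be the schema with zeros on $A$, and let $z_A$ be its indicator. In particular, $Z_\emptyset=S$. Put $\bar q_r=\min\{1/2,q_r\}$.

**Definition 3.1** Let $r\ge1$ and $b\ge2$ be integers with $rb\le l$, and let $a=\bar q_r^{\,1/r}$. A distribution $\mu$ is *$(r,b,\eta)$-regular* if
$$|\mu(Z_A)-a^{|A|}|\le\eta\qquad\text{for all }A\subseteq\{1,\dots,rb\}\text{ with }|A|\le2r.$$

The second lemma shows that a finite population can produce such a distribution, whatever the crossover.

**Lemma 3.2** Let $f$ be constant, $b\ge2$, $rb\le l$ and $0<\eta<1$. If $N\ge5\eta^{-2}r\ln(eb)$, then some $\vec X\in S^N$ has an $(r,b,\eta)$-regular sampling distribution.

**Proof.** Since $1/2\le a\le1-p$, there is $a_0\in[1/2,1]$ with $a_0(1-p)+(1-a_0)p=a$. Draw $N$ parents independently from the product law $\pi_0$ in which each gene is zero with probability $a_0$. Let $\nu$ be their empirical distribution.

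At most $4^r(eb/2)^{2r}=(eb)^{2r}$ schemata of order at most $2r$ are defined on the first $rb$ positions. Since $2(eb)^{2r}e^{-N\eta^2/2}<1$, Lemma A.1 provides a population with $|\nu(\mathcal L)-\pi_0(\mathcal L)|\le\eta/2$ for all of them.

Given the crossover set $M$, split such a schema as $\mathcal L=\mathcal L'\cap\mathcal L''$, with defining positions inside and outside $M$ respectively. Before mutation, the child lies in $\mathcal L$ with probability $\nu(\mathcal L')\nu(\mathcal L'')$. This is within $\eta$ of $\pi_0(\mathcal L')\pi_0(\mathcal L'')=\pi_0(\mathcal L)$.

Given the mutation flips, the preimage of $Z_A$ is a schema with defining positions $A$. Averaging over $M$ and the flips proves the lemma. Q.E.D.

The third lemma is the main step. It shows that under a regular distribution, $b^r$ overlapping schemata produce as large a deviation, to leading order, as $b^r$ independent ones would.

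**Lemma 3.3** For all $\rho,\gamma\in(0,1/2]$ there is $\eta=\eta(\rho,\gamma)\in(0,1)$ with the following property. Let $\epsilon\le1/10$ and $\delta\le1/2$. Let $\mu$ be $(r,b,\eta)$-regular, with $q=\bar q_r\ge\rho$. If
$$N\epsilon^2\ge\frac r\eta\qquad\text{and}\qquad N\,\mathrm{kl}(q+\epsilon,q)\le(1-\gamma)\Big(r\ln b+\ln\frac1\delta\Big),\tag{9}$$
then $P\{\Delta_r\ge\epsilon\}\ge\delta$.

**Proof.** Constants in $O(\cdot)$ depend only on $\rho$ and $\gamma$, and $\eta\le\rho/4$ is taken sufficiently small. Put
$$\tau=\gamma\rho/7,\qquad t=(1+\tau)\epsilon\le1/5,\qquad\theta=\frac t{q(1-q)}=O(\epsilon).$$
By (2), the derivative of $s\mapsto\mathrm{kl}(q+s,q)$ on $[\epsilon,t]$ is at most $t/(0.3\rho)\le7\epsilon/\rho$. Hence
$$\mathrm{kl}(q+t,q)\le D(q)+\gamma\epsilon^2\le(1+\gamma/2)D(q).\tag{10}$$

*Step 1: Tilted distributions.* Divide the first $rb$ positions into $r$ blocks of size $b$. Let $\mathcal U$ be the family of the $b^r$ sets that contain one position from each block. Let $\pi$ be the product law in which each gene is zero with probability $a=q^{1/r}$. For subsets $A$ of members of $\mathcal U$, define
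$$g_A=a^{r-|A|}(z_A-\mu(Z_A)),\qquad h_A=1+\theta g_A,$$
$$\bar g_A=a^{r-|A|}z_A-q,\qquad\bar h_A=1+\theta\bar g_A.$$
Then $E_\mu g_A=E_\pi\bar g_A=0$ and $|g_A-\bar g_A|\le\eta$. Since $\theta(q+\eta)\le\frac25\cdot\frac54=\frac12$, both $g_A$ and $\bar g_A$ take values in the interval
$$\mathcal I=\{y:|y|\le1,\ \theta y\ge-1/2\}.$$
In particular, $h_A\ge1/2$, and $h_A\mu$ is a probability distribution.

Let $U,V\in\mathcal U$ and $J=U\cap V$. The law of $(z_U,z_V,z_J)$ is determined by inclusion and exclusion from the probabilities of $Z_J,Z_U,Z_V$ and $Z_{U\cup V}$. Each of its at most five atoms therefore has probabilities under $\mu$ and $\pi$ that differ by at most $4\eta$. It follows that
$$E_\mu G(g_U,g_V,g_J)=E_\pi G(\bar g_U,\bar g_V,\bar g_J)+O(\eta)\tag{11}$$
for every function $G$ on $\mathcal I^3$ whose supremum norm and Lipschitz constant are $O(1)$.

*Step 2: Two estimates for one offspring.* We claim that
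$$E_\mu[h_Uh_V/h_J]\le1+O(\eta\epsilon^2),\tag{12}$$
$$E_\mu[h_U\ln h_J]\le\frac{|J|}r\,\mathrm{kl}(q+t,q)+O(\eta\epsilon^2).\tag{13}$$

For (12), use the identity
$$\frac{h_Uh_V}{h_J}=h_U+h_V-h_J+\theta^2\,\frac{(g_U-g_J)(g_V-g_J)}{1+\theta g_J}.$$
Under $\pi$, given the genes in $J$, the variables $\bar g_U$ and $\bar g_V$ are independent and both have mean $\bar g_J$. The barred version of the last fraction thus has mean zero under $\pi$, and (11) gives (12).

For (13), write $h_U\ln h_J=\theta g_J+\theta^2G(g_U,g_J)$, where
$$G(x,y)=\theta^{-2}\big[(1+\theta x)\ln(1+\theta y)-\theta y\big].$$
We have $G(0,0)=0$. On $\mathcal I^2$,
$$|\partial_xG|=\frac{|\ln(1+\theta y)|}\theta\le2,\qquad|\partial_yG|=\frac{|x-y|}{1+\theta y}\le4.$$
The terms $\theta g_J$ and $\theta\bar g_J$ are centered under $\mu$ and $\pi$ respectively. So (11) shows that the left side of (13) is within $O(\eta\epsilon^2)$ of
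$$\phi(|J|):=E_\pi[\bar h_U\ln\bar h_J]=E_\pi[\bar h_J\ln\bar h_J].$$
Here $\phi(j)$ is the relative entropy between the laws of $j$ genes of $U$ under $\bar h_U\pi$ and under $\pi$. Clearly $\phi(0)=0$ and $\phi(r)=\mathrm{kl}(q+t,q)$.

By the chain rule, $\phi(j)-\phi(j-1)$ is the mean relative entropy of the conditional law of one gene, given $j-1$ others, with respect to a fixed Bernoulli law. The genes of $U$ are exchangeable and relative entropy is convex, so these increments are nondecreasing. Hence $\phi(j)\le(j/r)\phi(r)$, which is a form of Han's inequality. This proves (13).

*Step 3: The planted model.* Put
$$\mathbb P=\mu^{\otimes N},\qquad\mathbb Q_U=(h_U\mu)^{\otimes N},\qquad\mathbb Q=b^{-r}\sum_{U\in\mathcal U}\mathbb Q_U.$$
With $B=\max\{0,\ N\,\mathrm{kl}(q+t,q)-r\ln b\}$, we show that
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le B+O(\sqrt\eta\,N\epsilon^2).\tag{14}$$

Let $\Lambda_A=\prod_{i=1}^Nh_A(Y_i)$. For each fixed $U\in\mathcal U$,
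$$\frac{d\mathbb Q}{d\mathbb P}=b^{-r}\sum_{V\in\mathcal U}\Lambda_V\le R_1R_2,$$
where
$$R_1=\max_{J\subseteq U}b^{-|J|}\Lambda_J,\qquad R_2=\sum_{V\in\mathcal U}b^{|U\cap V|-r}\frac{\Lambda_V}{\Lambda_{U\cap V}}.$$
Each $J\subseteq U$ equals $U\cap V$ for exactly $(b-1)^{r-|J|}$ sets $V$. By Jensen's inequality and (12),
$$E_{\mathbb Q_U}\ln R_2\le\ln E_{\mathbb Q_U}R_2\le r\ln2+O(\eta N\epsilon^2).$$
By (13), for every $J\subseteq U$,
$$E_{\mathbb Q_U}\ln(b^{-|J|}\Lambda_J)\le\frac{|J|}r\big(N\,\mathrm{kl}(q+t,q)-r\ln b\big)+O(\eta N\epsilon^2)\le B+O(\eta N\epsilon^2).$$
Under $\mathbb Q_U$, each $\ln\Lambda_J$ is a sum of $N$ independent terms of absolute value at most $2\theta$. Applying Lemma A.2(a) to these $2^r$ sums gives
$$E_{\mathbb Q_U}\ln R_1\le B+O(\eta N\epsilon^2)+O(\epsilon\sqrt{Nr}).$$
Add the bounds for $R_1$ and $R_2$, average over $U$, and use $r\le\eta N\epsilon^2$. This gives (14).

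*Step 4: Return to the true model.* Under $\mathbb Q_U$, the mean of $\hat\mu(Z_U)-\mu(Z_U)$ is
$$\theta\mu(Z_U)(1-\mu(Z_U))\ge t-\theta\eta\ge(1+3\tau/4)\epsilon.\tag{15}$$

Suppose first that $B=0$. Changing one offspring changes $\Delta_r$ by at most $1/N$. By (14), (15) and Lemma A.2(b),
$$E_{\mathbb P}\Delta_r\ge(1+3\tau/4)\epsilon-O(\eta^{1/4}\epsilon)\ge(1+\tau/2)\epsilon.$$
The same lemma gives $\mathbb P\{\Delta_r<\epsilon\}\le e^{-\tau^2N\epsilon^2/2}\le e^{-\tau^2/(2\eta)}\le1/2$, as required.

Suppose now that $B>0$. By (15) and Chebyshev's inequality,
$$\mathbb Q\{\Delta_r<\epsilon\}=O(1/(N\epsilon^2))=O(\eta).$$
Also $B=O(N\epsilon^2)$ and $\ln2\le\eta N\epsilon^2$. Lemma A.3 and (14) therefore give
$$-\ln\mathbb P\{\Delta_r\ge\epsilon\}\le B+O(\sqrt\eta\,N\epsilon^2).$$
For small $\eta$, the error term is at most $\gamma N\epsilon^2\le\frac\gamma2ND(q)$. By (10) and (9), the right side is then at most
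$$(1+\gamma)ND(q)-r\ln b\le\ln(1/\delta).$$
Q.E.D.

We can now show that (5) has the right order.

**Theorem 3.2** There is an absolute constant $c>0$ such that the following holds for all $l$, $m$, $p$ and every crossover. If $f$ is constant, $\epsilon\le c$ and $\delta\le1/4$, then no $N$ with
$$2\le N\le\frac c{\epsilon^2}\Big(H+\ln\frac1\delta\Big)$$
is effective for $f$. Consequently, the least universally effective size $N\ge2$ is $\Theta(\epsilon^{-2}(H+\ln(1/\delta)))$.

**Proof.** Let $\eta=\eta(1/16,1/2)$, and fix an integer $b_0$ with $\ln b_0\ge40/\eta$. We take $c\le1/800$ sufficiently small in terms of these two constants.

By Lemma 3.1, we may assume $N\epsilon^2>\ln(1/\delta)/400$. Then $1/400<N\epsilon^2\le2cH$. Put $T=400N\epsilon^2\ln b_0$. For small $c$,
$$\ln b_0\le T\le H/(2b_0),$$
and in particular $l\ge H\ge b_0$.

Let $r_1=\min\{\lfloor d\rfloor,\lfloor l/b_0\rfloor\}$ and $b_1=\lfloor l/r_1\rfloor\ge b_0$. If $r_1=\lfloor d\rfloor$, then $r_1\ge d/2$ and $\ln(el/d)\le\ln(2eb_1)\le2\ln b_1$, so $r_1\ln b_1\ge H/4$. Otherwise $r_1\ge l/(2b_0)\ge H/(2b_0)$. In both cases $r_1\ln b_1\ge T$.

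Move from $(1,b_0)$ to $(r_1,b_1)$ by increasing one coordinate by one at a time. Each step at most doubles $r\ln b$. We therefore meet a pair $(r,b)$ with
$$r\le d,\qquad b\ge b_0,\qquad rb\le l,\qquad T\le r\ln b\le2T.$$
Since $rp\le2$, we have $q=\bar q_r\ge1/16$. For small $c$,
$$5\eta^{-2}r\ln(eb)\le20\eta^{-2}T\le8000\,\eta^{-2}c^2N\ln b_0\le N.$$
So Lemma 3.2 supplies a population whose sampling distribution is $(r,b,\eta)$-regular.

Define $\epsilon'>0$ by $N\epsilon'^2=(r\ln b)/40$. Then $\epsilon^2\le\epsilon'^2\le20\epsilon^2\ln b_0\le1/100$ for small $c$, and $N\epsilon'^2\ge r/\eta$. By Lemma 2.1(c),
$$N\,\mathrm{kl}(q+\epsilon',q)\le18N\epsilon'^2\le\tfrac12r\ln b.$$
Lemma 3.3, applied with accuracy $\epsilon'$, gives $P\{\Delta_m\ge\epsilon\}\ge P\{\Delta_r\ge\epsilon'\}\ge\delta$. The last assertion of the theorem follows from (5). Q.E.D.

When $d$ is small compared with $l$, the bound (6) is exact to first order.

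**Theorem 3.3** Consider any sequence of parameters and crossovers with $d/l\to0$, $\epsilon\le1/10$ and $\delta\le1/4$. Fix $\gamma\in(0,1)$. Eventually, every $N\ge(1+\gamma)\Psi$ is universally effective. Moreover, eventually no $N$ with $2\le N\le(1-\gamma)\Psi$ is effective for $f$, in each of the following cases:

(a) $\epsilon\to0$ and $f$ is constant;

(b) $m=l$, $\delta$ is fixed, and $f$ is arbitrary.

**Proof.** For $r=\lfloor d\rfloor$ we have $q_r\ge1/16$, so $I_r\le D(1/16)\le18\epsilon^2$. Hence $\Psi\epsilon^2\ge d\ln(l/d)/36$. The second term of (6) is therefore $o(\Psi)$, which proves the first assertion.

For the converse, let $r$ attain the maximum in (3). We first bound $q_r$ from below. By (2),
$$D(q)\ge\epsilon^2\int_0^1\frac{1-s}{q+s/10}\,ds,$$
and the integral is asymptotic to $10\ln(1/q)$ as $q\to0$. So there is an absolute constant $\rho\in(0,1/6]$ such that $D(q)\ge4\epsilon^2\ln(1/q)$ for all $q<\rho$.

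Suppose $q_r<\rho$, and let $j$ be the least integer with $q_j\le1/3$. Then $q_j>1/6$ and $j<r$. Lemma 2.1(d) gives $I_j\le3.6\epsilon^2<4\epsilon^2\ln(1/q_j)$. Thus
$$I_r\ge4\epsilon^2\ln(1/q_r)>(r/j)I_j.\tag{16}$$
But $\ln\binom lr\le(r/j)\ln\binom lj$, by log-concavity of the binomial coefficients. So the $j$th term of (3) exceeds the $r$th, a contradiction.

We have shown that $q_r\ge\rho$. It follows that $rp=O(1)$ and $r=O(d)$. With $b=\lfloor l/r\rfloor$, we obtain
$$b\to\infty,\qquad r\ln b\sim\ln\binom lr,\qquad r\ln(eb)=O(H).\tag{17}$$
Let $\eta=\eta(\rho,\gamma/2)$ and $2\le N\le(1-\gamma)\Psi$.

*Case (a).* By Theorem 3.2, we may assume $N\epsilon^2>cH$. By (17), both $N\epsilon^2/r$ and $N/(r\ln(eb))$ then tend to infinity, uniformly in such $N$. So Lemma 3.2 applies, and the first condition in (9) holds.

If $q_r\le\frac12-\epsilon$, then $D(\bar q_r)=I_r$ by Lemma 2.1(d). Otherwise $\bar q_r\in(\frac12-\epsilon,\frac12]$, and (2) gives
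$$D(\bar q_r)\le\frac{2\epsilon^2}{1-4\epsilon^2}\le\frac{I_r}{1-4\epsilon^2}.$$
In both cases $D(\bar q_r)\le(1+o(1))I_r$. By (3) and (17), the second condition in (9) eventually holds with $\gamma/2$ in place of $\gamma$. Lemma 3.3 completes this case.

*Case (b).* If $q_r>0.4$, then $q_{2r}>0.16$, and Lemma 2.1(d) gives
$$I_{2r}\le D(0.16)\le3.8\epsilon^2\le1.9I_r.\tag{18}$$
On the other hand, $2r\le m$ eventually, and the ratio of the numerators of (3) at $2r$ and at $r$ tends to $2$, since $r=o(l)$ and $\delta$ is fixed. By maximality, $q_r\le0.4$ eventually. Hence $\bar q_r=q_r$ and $I_r=D(q_r)$.

Let all parents be the all-zero string. For every fitness function and crossover, $\mu$ is then the product law in which each gene is zero with probability $1-p$. It is $(r,b,\eta)$-regular. There are three ranges of $N$.

If $N\epsilon^2\ge r/\eta$, then (3) and (17) give (9) with $\gamma/2$ in place of $\gamma$, and Lemma 3.3 applies.

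If $100r/\eta\le N<r/(\eta\epsilon^2)$, put $\epsilon'=(r/(\eta N))^{1/2}\in(\epsilon,1/10]$. Then $N\,\mathrm{kl}(q_r+\epsilon',q_r)=O(r)=o(r\ln b)$, so Lemma 3.3 applies with accuracy $\epsilon'$.

If $N<100r/\eta$, then $Np=O(1)$. Each position is zero in all offspring with probability at least $4^{-Np}$, independently of the other positions. Since $r=o(l)$, there is a set $A$ of $r$ such positions with probability tending to one. For this set, $\hat\mu(Z_A)-\mu(Z_A)=1-q_r>\epsilon$. Q.E.D.

**Corollary 3.2** Let $m=l$, $\epsilon\le1/10$ and $lp\to\infty$, and fix $\delta\le1/4$. For every fitness function, the least effective population size $N\ge2$ is
$$(1+o(1))\,\ln(lp)\,\max_{r\ge1}\frac r{\mathrm{kl}\big((1-p)^r+\epsilon,\ (1-p)^r\big)},$$
where a term with $(1-p)^r+\epsilon>1$ is read as zero. If also $p\to0$ and $\epsilon\to0$, this equals
$$(\kappa+o(1))\frac{\ln(lp)}{p\,\epsilon^2},\qquad\kappa=\max_{0<q<1}2q(1-q)\ln\frac1q\approx0.5207.$$

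**Proof.** By Theorem 3.3, the size is $(1+o(1))\Psi$. Its proof shows that the maximum in (3) is eventually attained where $\rho\le q_r\le0.4$. Uniformly in that range, $rp=\Theta(1)$, $\ln\binom lr\sim r\ln(lp)$ and $I_r=D(q_r)$. By (16) and (18), the maximum of $r/I_r$ over all $r\ge1$ is attained in the same range. Since $D(q_r)\ge I_r$ for all $r$, the first formula follows.

If $p,\epsilon\to0$, then $r\sim p^{-1}\ln(1/q_r)$ and $D(q_r)\sim\epsilon^2/(2q_r(1-q_r))$ in this range. The points $q_r$ become dense in $[\rho,0.4]$. This interval contains the maximizer $q\approx0.2356$ in the definition of $\kappa$, which is the unique root of $(1-2q)\ln(1/q)=1-q$ in $(0,1)$. Q.E.D.

The common choice $p=1/l$ with $m=l$ is covered by Theorem 3.2 but not by Theorem 3.3. For this choice, a direct argument gives an explicit constant for every fitness function.

**Proposition 3.1** Suppose that $p>0$, $r=\lfloor1/p\rfloor\le m$, and all parents are the all-zero string. Then
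$$E\Delta_m\ge\frac1{4e}\min\{1,(pN)^{-1/2}\}.$$

**Proof.** Let $\hat p_j$ be the frequency of ones at position $j$ among the offspring, and let $A=\{j\le r:\hat p_j<p\}$. Put
$$\alpha=E[\hat p_1\mathbf 1\{\hat p_1<p\}],\qquad\beta=p\,P\{\hat p_1<p\}.$$
Then $\alpha\le\beta\le p$. The positions are independent and the offspring are exchangeable, so
$$E\Delta_m\ge E[\hat\mu(Z_A)-\mu(Z_A)]=(1-\alpha)^r-(1-\beta)^r\ge r(1-p)^{r-1}(\beta-\alpha).$$
The function $x\mapsto rx(1-x)^{r-1}$ increases on $[1/(r+1),1/r]$. Hence $rp(1-p)^{r-1}\ge(1+1/r)^{-r}\ge1/e$.

If $Np<1$, then $\beta-\alpha=p(1-p)^N\ge p/4$. If $Np\ge1$, then $\beta-\alpha=\frac12E|\hat p_1-p|\ge\frac14\sqrt{p/N}$ by Lemma A.4. Q.E.D.

Thus, at $p=1/l$, a mean error below $\epsilon\le1/(4e)$ requires $N\ge l/(119\epsilon^2)$. The leading term of the sufficient condition (5) is less than $0.35\,l/\epsilon^2$.

**Remark 3.1:** Schaffer et al. [18] observed an inverse relation between good population sizes and mutation probabilities. Gao [5] found such a relation in a sufficient condition for a relative error criterion. Corollary 3.2 shows that, up to the factor $\ln(lp)$, it is both necessary and sufficient under the absolute criterion. This concerns sampling accuracy and makes no claim about optimization time. Theorem 3.2 also shows that $\epsilon^2$ in (1) cannot be replaced by $\epsilon$ under this criterion, a possibility raised in [5].

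## IV. Conclusion and Future Directions

We have determined the order of the universally effective population size as a function of the encoding length, schema order, mutation probability, accuracy and confidence. Mutation makes schemata of order much larger than $1/p$ too rare to govern the sampling error. The required size consequently falls from linear in $l$ at $p=O(1/l)$ to logarithmic in $l$ at constant $p$. In the regimes of Theorem 3.3, the threshold is $(1+o(1))\Psi$.

The leading constant remains open when $d$ is proportional to $l$, which includes $m=l$ with $p=1/l$. It also remains open for fixed $\epsilon$ when $m$ is small compared with $1/p$. In the latter case, a population of critical size is too small for Lemma 3.2 to apply, and the constant may depend on the crossover. It would also be interesting to find the corresponding thresholds for the relative error criterion of [5].

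## Appendix A. Probabilistic inequalities

**Lemma A.1** (Hoeffding [17, Theorem 1]) Let $\hat q$ be the frequency of successes in $N$ independent trials with success probability $q\in(0,1)$. Then
$$P\{\hat q\ge q+\epsilon\}\le e^{-ND(q)},\qquad P\{\hat q\le q-\epsilon\}\le e^{-ND(1-q)}.$$
Moreover, $D(q)\ge2\epsilon^2$, and $D(q)\ge\frac{\epsilon^2}{1-2q}\ln\frac{1-q}q$ for $q<1/2$.

**Lemma A.2** (Maximal, bounded differences and transportation inequalities; see [15, Chapters 2, 6 and 8])

(a) If each of $\xi_1,\dots,\xi_K$ is a sum of $N$ independent variables with values in $[-s,s]$, then $E\max_j(\xi_j-E\xi_j)\le s\sqrt{2N\ln K}$.

(b) Let $\mathbb P$ be a product law on $S^N$, and suppose that $F:S^N\to\mathbb R$ changes by at most $1/N$ when one argument changes. Then, for every $s>0$ and every law $\mathbb Q$ on $S^N$,
$$\mathbb P\{F\le E_{\mathbb P}F-s\}\le e^{-2Ns^2},\qquad E_{\mathbb Q}F-E_{\mathbb P}F\le\sqrt{\frac{\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)}{2N}}.$$
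Here $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=E_{\mathbb Q}\ln(d\mathbb Q/d\mathbb P)$.

**Lemma A.3** (Change of measure) For laws $\mathbb P,\mathbb Q$ and an event $\mathcal E$,
$$\mathbb Q(\mathcal E)\ln\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\ln2.$$
This follows from the data processing inequality $\mathrm{kl}(\mathbb Q(\mathcal E),\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)$, since binary entropy is at most $\ln2$.

**Lemma A.4** (Berend and Kontorovich [19]) If $\xi$ is binomial with parameters $N\ge2$ and $p\in[1/N,1-1/N]$, then $E|\xi-Np|\ge\sqrt{Np(1-p)/2}$.
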